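# Data informativity for stabilization of continuous-time infinite-dimensional systems: An exact test from one noisy trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one noisy state-input trajectory of finite duration suffices to stabilize an unknown linear system on a Hilbert space. The system has finitely many inputs, and its generator and input operator may be unbounded. The prior knowledge is an energy inequality that is strictly dissipative up to a known finite-rank term. The noise is measured in the dual of the associated energy norm, and the true system is assumed to satisfy this bound strictly. We prove that the data are informative for quadratic stabilization if and only if a finite-dimensional linear matrix inequality, built from $N$ test functions, is feasible for some $N$. Over the complex field, the same condition is necessary for any linear time-invariant dynamic controller to stabilize all consistent systems. For approximately controllable analytic semigroups, a staircase input of arbitrarily short duration makes the inequality feasible when the noise is small enough. The results apply to boundary-controlled parabolic equations with unknown measurable coefficients obeying known bounds.

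## 1. Introduction

#### Motivation and literature review

Data are informative for stabilization if one controller stabilizes every system that could have produced them [1]. For finite-dimensional systems with quadratically bounded noise, informativity for quadratic stabilization is equivalent to a linear matrix inequality (LMI) [2]. The continuous-time case with measured derivatives is treated in [4]. Wakaiki [5] removed the derivatives by integrating the trajectory against all test functions in $\mathrm H^1_0$. The resulting synthesis operators have since been applied to input-output data [6] and to measurement noise and sampled data [7].

Integration against test functions is also how weak solutions of evolution equations are defined [17]. Synthesis operators therefore make sense for partial differential equations, whose state need not have a derivative in the state space. The informativity tests, however, do not carry over. They require the synthesis operator of the state to be surjective, whereas this operator is compact. A noisy record resolves only finitely many directions, and a controller designed on a truncated model may destabilize the others.

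Several recent works treat infinite-dimensional systems. In discrete time, Wakaiki [8] characterized informativity of noise-free data of infinite length for single-input systems. That paper also gives a sufficient condition for noisy data whose states form a frame, and a characterization for finite data under structural prior knowledge. In continuous time, López-Montero [9] used synthesis operators in a fundamental lemma, and derived controllability tests and finite-horizon regulators from exact records. Sufficient conditions are known for infinite networks [10], and frequency-response data are used in [11]. To our knowledge, no necessary and sufficient condition is available for stabilizing an unknown unbounded generator from a noisy record of finite duration.

#### Contributions and comparisons

Some prior knowledge is unavoidable (Proposition 2.3). We assume an inequality of Gårding type,
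$$
\operatorname{Re}\langle Az,z\rangle\le \langle Q_0z,z\rangle-\gamma\|z\|^2,\qquad z\in D(A),
\tag{1.1}
$$
with known $\gamma>0$ and a known finite-rank operator $Q_0$. The domain, spectrum and invariant subspaces of $A$ are unknown, and no bound on the input operator is required. The noise is bounded relative to the gap between the two sides of (1.1). When the true system satisfies this bound strictly, we obtain the following results.

1. Informativity for quadratic stabilization is equivalent to an operator inequality in the synthesis operators, and to feasibility of a matrix LMI for some number of test functions (Theorem 4.2). Every solution gives a gain that stabilizes all consistent infinite-dimensional systems. There is no truncation error to estimate, and well-posedness of the closed loop is part of the conclusion.
2. Over the complex field, if these LMIs are all infeasible, then no linear time-invariant controller stabilizes all consistent systems. This includes infinite-dimensional controllers, and it does not require a common Lyapunov function or decay rate.
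3. For analytic semigroups, we determine exactly when a noise-free experiment from rest can be informative at a positive noise level. Whenever this is possible, a staircase with one step per input achieves it in any positive time (Theorem 5.1).

Necessity in the first two results refers to all operators that satisfy our noise bound. If (1.1) is imposed with a margin, together with the separate bound $WW^*\preceq cI$ of [5], the LMI remains sufficient, but we do not claim that it is necessary. We give no a priori bound on the number of test functions.

The proofs build on classical ideas. Writing the gain in terms of data goes back to [1, 3], and quadratic priors were combined with data in [12]. For matrices with complex norm-bounded uncertainty, the equivalence of robust and quadratic stabilization is due to Khargonekar, Petersen and Zhou [13]. Our storage function is constructed as in the proofs of the Kalman–Yakubovich–Popov lemma in [14, 15]. Viewing dissipative operators as nonpositive subspaces of an indefinite form is due to Phillips [16].

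Two further steps are needed here, because the consistent generators have different domains and the data operators have no bounded inverse. The first is an interpolation result for the set of consistent systems (Proposition 3.5). The second is a finite-rank approximation that keeps the Lyapunov operator exactly self-adjoint (Lemma 4.5).

#### Organization

Section 2 sets up systems, data and feedback. Section 3 describes the consistent systems. Section 4 proves the main theorem. Section 5 treats experiments and parabolic equations, and Section 6 concludes.

#### Notation

Hilbert spaces are complex, except in Remark 4.7, and inner products are linear in the first argument. The space $\mathrm H^1_0=\mathrm H^1_0[0,\tau]$ carries the norm $\|\phi'\|_{\mathrm L^2}$. For a bounded operator $T$, we put $\operatorname{Re}T=(T+T^*)/2$. The relation $T\succ0$ means that $T=T^*\succeq\varepsilon I$ for some $\varepsilon>0$. We write $(a\otimes b)\xi=\langle\xi,b\rangle a$. The letter $C$ denotes positive constants that may change from line to line.

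We often use the following fact. If $T$ is compact and $J_k\to I$ strongly, then $J_kT\to T$ in norm. If the $J_k$ are self-adjoint, then also $TJ_k\to T$ in norm.

## 2. Preliminaries

### 2.1. Data and synthesis operators

Fix a separable Hilbert space $Z\ne\{0\}$. A *system* is a pair $(A,B)$ in which $A$ generates a $C_0$-semigroup on $Z$ and $B\in\mathcal L(\mathbb C^m,Z_{-1})$. Here $Z_{-1}$ is the dual of $D(A^*)$ with pivot space $Z$; see [18, Section 2.10]. Thus $A$ extends to an element of $\mathcal L(Z,Z_{-1})$, and $B^*\in\mathcal L(D(A^*),\mathbb C^m)$. This allows boundary and point control, and we do not assume that $B$ is admissible. The system is *bounded* if $A\in\mathcal L(Z)$, in which case $Z_{-1}=Z$.

The data are
$$
\mathfrak D=(x,u)\in \mathrm L^2([0,\tau];Z)\times \mathrm L^2([0,\tau];\mathbb C^m).
$$
Following [5], define their synthesis operators on $\mathrm H^1_0$ by
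$$
X\phi=\int_0^\tau\phi\,x\,dt,\qquad X_{\rm d}\phi=-\int_0^\tau\phi'x\,dt,\qquad U\phi=\int_0^\tau\phi\,u\,dt .
$$

**Lemma 2.1.** *The operators $X$ and $X_{\rm d}$ are compact, with $\|X\|\le(\tau/\pi)\|x\|_{\mathrm L^2}$ and $\|X_{\rm d}\|\le\|x\|_{\mathrm L^2}$. Moreover, $\operatorname{Ker}X^*\subseteq\operatorname{Ker}X_{\rm d}^*$.*

*Proof.* The map $f\mapsto\int_0^\tau fx\,dt$ from $\mathrm L^2[0,\tau]$ to $Z$ has Hilbert–Schmidt norm $\|x\|_{\mathrm L^2}$. Together with $\|\phi\|_{\mathrm L^2}\le(\tau/\pi)\|\phi'\|_{\mathrm L^2}$, this proves the first assertions. If $X^*\xi=0$, then $\langle x(t),\xi\rangle=0$ a.e., and hence $X_{\rm d}^*\xi=0$. ∎

The *residual* of a system $(A,B)$ is $W=X_{\rm d}-AX-BU\in\mathcal L(\mathrm H^1_0,Z_{-1})$. Its adjoint is
$$
W^*\xi=X_{\rm d}^*\xi-X^*A^*\xi-U^*B^*\xi,\qquad \xi\in D(A^*).
\tag{2.1}
$$
Suppose that $x$ is a weak solution of $x'=Ax+Bu+w$, meaning that
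$$
\tfrac{d}{dt}\langle x,\xi\rangle=\langle x,A^*\xi\rangle+\langle u,B^*\xi\rangle+\langle w,\xi\rangle\qquad\text{for all }\xi\in D(A^*).
$$
Integration by parts then shows that $W$ is the synthesis operator of $w$. We will constrain the noise only through $W$, so it may be a distribution in time.

For small $h>0$, let $J_h=(I-hA)^{-1}\in\mathcal L(Z_{-1},Z)$. The *Yosida approximation* of $(A,B)$ is the bounded system $(A_h,B_h)=(J_hA,J_hB)$. Its adjoints and residual are
$$
A_h^*=A^*(I-hA^*)^{-1},\quad B_h^*=B^*(I-hA^*)^{-1},\quad W_h=(I-J_h)X_{\rm d}+J_hW .
\tag{2.2}
$$
Recall that $J_h\to I$ strongly on $Z$ as $h\to0$.

### 2.2. Feedback

For $K\in\mathcal L(Z,\mathbb C^m)$, let $A_K$ be the operator $A+BK$ with domain $\{z\in Z:Az+BKz\in Z\}$. Because there are finitely many inputs, a Lyapunov inequality already implies that the closed loop is well posed.

**Lemma 2.2.** *Let $(A,B)$ be a system. Suppose that $P\succ0$, $K\in\mathcal L(Z,\mathbb C^m)$ and $\varepsilon>0$ satisfy*
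$$
\operatorname{Re}\langle A^*\xi+K^*B^*\xi,P\xi\rangle\le-\varepsilon\|\xi\|^2,\qquad\xi\in D(A^*).
\tag{2.3}
$$
*Then $A_K$ generates a $C_0$-semigroup, and $\|e^{tA_K}\|\le(\|P\|\|P^{-1}\|)^{1/2}e^{-\varepsilon t/\|P\|}$ for $t\geq 0$.*

*Proof.* Let $L=A^*+K^*B^*$ with domain $D(A^*)$. By (2.3), $L+\varepsilon/\|P\|$ is dissipative for the equivalent inner product $\langle\cdot,P\cdot\rangle$.

For large $\lambda>0$, the operator $\lambda-L\colon D(A^*)\to Z$ is a bounded finite-rank perturbation of an isomorphism. It therefore has Fredholm index zero. It is injective by dissipativity, and hence surjective. By the Lumer–Phillips theorem, $L$ generates a semigroup with the stated bound.

Finally, $z\in D(L^*)$ if and only if $\xi\mapsto\langle Az+BKz,\xi\rangle$ is continuous for the norm of $Z$. Thus $L^*=A_K$, and taking adjoints completes the proof. ∎

A *controller* is a linear time-invariant system
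$$
z_c'=A_cz_c+B_cx,\qquad u=C_cz_c+D_cx,
$$
where $A_c$ generates a $C_0$-semigroup on a Hilbert space $Z_c$ and $B_c,C_c,D_c$ are bounded. Static gains correspond to $Z_c=\{0\}$. The controller *stabilizes* a bounded system $(A,B)$ if
$$
\mathcal A=\begin{bmatrix}A+BD_c&BC_c\\B_c&A_c\end{bmatrix}
$$
generates an exponentially stable semigroup. No controller can do so if
$$
A^*\xi=0\quad\text{and}\quad B^*\xi=0\qquad\text{for some }\xi\neq0,
\tag{2.4}
$$
since then $\mathcal A^*(\xi,0)=0$.

### 2.3. The need for prior knowledge

The noise bound of [5] alone cannot certify stabilization in infinite dimensions.

**Proposition 2.3.** *Let $\dim Z=\infty$. Suppose that the data come from a system with noise $w\in\mathrm L^2([0,\tau];Z)$ whose synthesis operator has norm less than $\sqrt c$. Then some bounded system with property (2.4) has a residual of norm less than $\sqrt c$.*

*Proof.* The residual $W$ of the given system is compact by Lemma 2.1. Hence (2.2) gives $W_h\to W$ in norm. Fix $h$ with $\|W_h\|<\sqrt c$, and let $\Pi_k\to I$ strongly be finite-rank orthogonal projections. The system $(\Pi_kA_h,\Pi_kB_h)$ satisfies (2.4) for every nonzero $\xi\in\operatorname{Ker}\Pi_k$. Its residual is $W_h+(I-\Pi_k)(X_{\rm d}-W_h)$, which tends to $W_h$ in norm. ∎

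## 3. Systems consistent with noisy data

### 3.1. Energy inequality and noise class

Fix $\gamma>0$ and a self-adjoint finite-rank operator $Q_0$, and put
$$
Q=Q_0-\gamma I,\qquad \mathcal E_A(\xi)=\langle Q\xi,\xi\rangle-\operatorname{Re}\langle A^*\xi,\xi\rangle\quad(\xi\in D(A^*)).
$$
For a generator $A$, inequality (1.1) is equivalent to $\mathcal E_A\ge0$. Indeed, both say that $A-Q$ generates a contraction semigroup.

Parabolic equations satisfy such an inequality, as shown in Section 5.2. So does the retarded equation
$$
y'(t)=F_0y(t)+F_1y(t-1)+\int_{-1}^0F(s)y(t+s)\,ds
$$
when the state $(y,\varphi)$ is given the squared norm $|y|^2+\int_{-1}^0e^{4\gamma s}|\varphi(s)|^2ds$. Integration by parts and Young's inequality give (1.1) with $Q_0(y,\varphi)=(\rho y,0)$. The constant $\rho$ depends only on $\gamma$ and on bounds for $\|F_0\|$, $\|F_1\|$ and $\|F\|_{\mathrm L^2}$.

**Definition 3.1.** For $\theta>0$, the set $\Sigma_{\mathfrak D,\theta}$ of *consistent systems* consists of all systems $(A,B)$ whose residual satisfies
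$$
\|W^*\xi\|^2\le\theta\,\mathcal E_A(\xi)\qquad\text{for all }\xi\in D(A^*).
\tag{3.1}
$$

Condition (3.1) contains the prior (1.1). It also says that $W$ has norm at most $\sqrt\theta$ as a map into the dual of the energy space. This is the usual way to measure a forcing term in the variational theory of evolution equations.

**Remark 3.2.** If $\mathcal E_A(\xi)\ge\mu\|\xi\|^2$ with $\mu>0$, and the noise satisfies the bound $WW^*\preceq cI$ of [5], then (3.1) holds for $\theta\ge c/\mu$. If $\dim Z<\infty$, one may take $Q=qI$ and $\theta=c/q$. Then (3.1) reads $WW^*\preceq c(I-q^{-1}\operatorname{Re}A)$, which becomes the bound of [5] as $q\to\infty$.

On $Z\times Z\times\mathbb C^m$, define the bounded quadratic form
$$
\Theta(\xi,\psi,\eta)=\operatorname{Re}\langle\psi,\xi\rangle-\langle Q\xi,\xi\rangle+\theta^{-1}\|X_{\rm d}^*\xi-X^*\psi-U^*\eta\|^2 .
\tag{3.2}
$$
By (2.1), a system is consistent if and only if $\Theta(\xi,A^*\xi,B^*\xi)\le0$ on $D(A^*)$. We assume that the true system satisfies this inequality strictly.

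**Assumption 3.3.** There exist a system $(A_s,B_s)$ and $\delta>0$ such that
$$
\Theta(\xi,A_s^*\xi,B_s^*\xi)\le-\delta\|\xi\|^2,\qquad\xi\in D(A_s^*).
$$

Neither the system nor $\delta$ needs to be known. If the true system is merely consistent, the assumption holds after an arbitrarily small decrease of $\gamma$.

### 3.2. Interpolation by bounded systems

We first show that Yosida approximation preserves strict consistency.

**Lemma 3.4.** *Under Assumption 3.3, for all sufficiently small $h>0$, the Yosida approximation of $(A_s,B_s)$ satisfies*
$$
\Theta(\xi,A_h^*\xi,B_h^*\xi)\le-\tfrac\delta4\|\xi\|^2,\qquad\xi\in Z.
$$

*Proof.* Let $\zeta=(I-hA_s^*)^{-1}\xi$, $\psi=A_s^*\zeta$, $\eta=B_s^*\zeta$ and $r=W_s^*\zeta$, where $W_s$ is the residual of $(A_s,B_s)$. Then $\xi=\zeta-h\psi$, $A_h^*\xi=\psi$ and $B_h^*\xi=\eta$. Expanding (3.2) gives
$$
\begin{aligned}
\Theta(\xi,\psi,\eta)={}&\Theta(\zeta,\psi,\eta)-h\|\psi\|^2
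+2h\operatorname{Re}\big(\langle Q\zeta,\psi\rangle-\theta^{-1}\langle r,X_{\rm d}^*\psi\rangle\big)\\
&+h^2\big(\theta^{-1}\|X_{\rm d}^*\psi\|^2-\langle Q\psi,\psi\rangle\big).
\end{aligned}
$$
By (3.1), $\|r\|^2\le\theta(\|Q\|\|\zeta\|^2+\|\zeta\|\|\psi\|)$. By Young's inequality, the term with the factor $2h$ is therefore at most
$$
Ch\big(\|\zeta\|\|\psi\|+\|\zeta\|^{1/2}\|\psi\|^{3/2}\big)\le\tfrac h2\|\psi\|^2+Ch\|\zeta\|^2,
$$
with constants independent of $h$ and $\xi$. Consequently,
$$
\Theta(\xi,\psi,\eta)\le-(\delta-Ch)\|\zeta\|^2-\big(\tfrac h2-Ch^2\big)\|\psi\|^2 .
$$
For small $h$, the right-hand side is at most $-\frac\delta2(\|\zeta\|^2+h^2\|\psi\|^2)\le-\frac\delta4\|\xi\|^2$. ∎

From now on, $(A_0,B_0)$ denotes one such Yosida approximation. The next result identifies all values that the adjoint of a consistent system can take at a given vector.

**Proposition 3.5.** *Suppose that Assumption 3.3 holds. Let $g=(\xi_1,\psi_1,\eta_1)$ satisfy $\xi_1\ne0$ and $\Theta(g)\le0$. Then there is a bounded system $(A,B)\in\Sigma_{\mathfrak D,\theta}$ with $A^*\xi_1=\psi_1$ and $B^*\xi_1=\eta_1$.*

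*Proof.* Let $[\cdot,\cdot]$ be the Hermitian form associated with $\Theta$. Put
$$
G\xi=(\xi,A_0^*\xi,B_0^*\xi),\qquad \ell(\xi)=[G\xi,g].
$$
The first component of $G\xi_1-g$ vanishes, so $\Theta(G\xi_1-g)\ge0$ by (3.2). Lemma 3.4 then gives
$$
2\operatorname{Re}\ell(\xi_1)=\Theta(G\xi_1)+\Theta(g)-\Theta(G\xi_1-g)<0 .
$$
Hence $a(\xi)=\ell(\xi)/\ell(\xi_1)$ is a bounded linear functional with $a(\xi_1)=1$. Define bounded operators $A$ and $B$ by
$$
(\xi,A^*\xi,B^*\xi)=G\big(\xi-a(\xi)\xi_1\big)+a(\xi)g .
$$
The first component on the right is indeed $\xi$, and the value at $\xi_1$ is $g$. The two summands are orthogonal for $[\cdot,\cdot]$, because $\ell(\xi-a(\xi)\xi_1)=0$. Since $\Theta$ is nonpositive on each summand, it is nonpositive on their sum. Thus $(A,B)$ is consistent. ∎

## 4. Informativity of noisy data for stabilization

### 4.1. Main result

**Definition 4.1.** The data are *informative for quadratic stabilization at level $\theta$* if there exist $P\succ0$, $K\in\mathcal L(Z,\mathbb C^m)$ and $\varepsilon>0$ such that (2.3) holds for every $(A,B)\in\Sigma_{\mathfrak D,\theta}$.

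Fix an orthonormal basis $(\phi_j)$ of $\mathrm H^1_0$, for example
$$
\phi_j(t)=\frac{\sqrt{2\tau}}{j\pi}\sin\frac{j\pi t}{\tau}.
$$
Let $\Phi_N\colon\mathbb C^N\to\mathrm H^1_0$ map the $j$-th unit vector to $\phi_j$, and put
$$
X_N=X\Phi_N,\qquad X_{{\rm d},N}=X_{\rm d}\Phi_N,\qquad U_N=U\Phi_N .
$$
For the basis above, the columns of these operators are scaled sine and cosine coefficients of the record.

**Theorem 4.2.** *Let $Q=Q_0-\gamma I$, where $\gamma>0$ and $Q_0$ is self-adjoint of finite rank. Let $\theta>0$, and suppose that Assumption 3.3 holds. The following are equivalent.*

*(i) There is a controller that stabilizes each bounded system in $\Sigma_{\mathfrak D,\theta}$.*

*(ii) The data are informative for quadratic stabilization at level $\theta$.*

*(iii) There exist $P\succ0$ and $\varepsilon>0$ such that*
$$
\begin{bmatrix}
\theta^{-1}X_{\rm d}X_{\rm d}^*-Q-\varepsilon I&\frac12(I-P)-\theta^{-1}X_{\rm d}X^*\\[2pt]
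\frac12(I-P)-\theta^{-1}XX_{\rm d}^*&\theta^{-1}XX^*
\end{bmatrix}\succeq0 .
\tag{4.1}
$$

*(iv) There exist $N\in\mathbb N$ and a Hermitian matrix $M\in\mathbb C^{N\times N}$ such that*
$$
I+X_NMX_N^*\succ0,\qquad
\begin{bmatrix}Q+\operatorname{Re}(X_{{\rm d},N}MX_N^*)&X_NM\\ MX_N^*&-\frac4\theta I_N\end{bmatrix}\prec0 .
\tag{4.2}
$$

*Moreover, if (4.2) holds, then even without Assumption 3.3 the gain*
$$
K=U_NM(I_N+X_N^*X_NM)^{-1}X_N^*
\tag{4.3}
$$
*makes $A_K$ the generator of an exponentially stable semigroup for every $(A,B)\in\Sigma_{\mathfrak D,\theta}$. The stability constants do not depend on $(A,B)$.*

The inequalities (4.2) are matrix LMIs. To see this, let $Z_N$ be the sum of the ranges of $Q_0$, $X_N$ and $X_{{\rm d},N}$. Its dimension is at most $2N+\operatorname{rank}Q_0$. Both inequalities split along $Z_N\oplus Z_N^\perp$, and on $Z_N^\perp$ they read $I\succ0$ and $-\gamma I\prec0$. Feasibility persists as $N$ grows, since $M$ can be padded with zeros.

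By (3.2), inequality (4.1) says that
$$
\operatorname{Re}\langle\psi,P\xi\rangle+\varepsilon\|\xi\|^2\le\Theta(\xi,\psi,0)\qquad\text{for all }\xi,\psi\in Z .
\tag{4.4}
$$
The next two subsections prove (i) ⇒ (iii) and (iii) ⇒ (iv).

### 4.2. From a controller to an operator inequality

We first eliminate the controller. For $\xi\in\mathrm H^1((-\infty,0];Z)$, put
$$
\mathcal J(\xi)=\int_{-\infty}^0\Theta(\xi(s),\xi'(s),0)\,ds .
$$

**Lemma 4.3.** *Suppose that Assumption 3.3 and statement (i) hold. Then there is $\varepsilon>0$ such that*
$$
\mathcal J(\xi)\ge\varepsilon\|\xi(0)\|^2+\varepsilon\int_{-\infty}^0\|\xi(s)\|^2ds
\tag{4.5}
$$
*for all $\xi\in\mathrm H^1((-\infty,0];Z)$.*

*Proof.* Fix a controller as in (i).

*Step 1: a frequency inequality.* Let $\omega\in\mathbb R$. Suppose that $(\xi,\psi,\eta)\in Z\times Z\times\mathbb C^m$ and $\zeta\in D(A_c^*)$ satisfy
$$
i\omega\xi=\psi+D_c^*\eta+B_c^*\zeta,\qquad i\omega\zeta=C_c^*\eta+A_c^*\zeta .
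\tag{4.6}
$$
We claim that $\Theta(\xi,\psi,\eta)\ge0$, with strict inequality if $\xi\neq0$.

For $\xi=0$ this follows from (3.2). Suppose that $\xi\ne0$ and $\Theta(\xi,\psi,\eta)\le0$. Proposition 3.5 gives a bounded consistent system with $A^*\xi=\psi$ and $B^*\xi=\eta$. For this system, (4.6) reads $\mathcal A^*(\xi,\zeta)=i\omega(\xi,\zeta)$, which contradicts exponential stability.

Taking $\eta=0$ and $\zeta=0$, we obtain
$$
p_\omega(\xi):=\Theta(\xi,i\omega\xi,0)=\gamma\|\xi\|^2-\langle Q_0\xi,\xi\rangle+\theta^{-1}\|X_{\rm d}^*\xi-i\omega X^*\xi\|^2>0
$$
for all $\xi\ne0$ and $\omega\in\mathbb R$.

*Step 2: uniformity in the frequency.* We show that $p_\omega(\xi)\ge\varepsilon_1\|\xi\|^2$ for some $\varepsilon_1>0$ independent of $\omega$. Otherwise there are unit vectors $\xi_k$ and frequencies $\omega_k$ with $p_{\omega_k}(\xi_k)\to0$. After passing to a subsequence, $\xi_k\to\xi$ weakly, and either $\omega_k\to\omega$ or $|\omega_k|\to\infty$.

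In the first case, compactness of $Q_0$, $X^*$ and $X_{\rm d}^*$ gives
$$
\gamma(1-\|\xi\|^2)+p_\omega(\xi)=0 .
$$
In the second case, $\omega_kX^*\xi_k$ is bounded, so $X^*\xi=0$. Lemma 2.1 gives $X_{\rm d}^*\xi=0$. Dropping the last term of $p_{\omega_k}(\xi_k)$ and passing to the limit, we find
$$
\gamma(1-\|\xi\|^2)+p_0(\xi)=\gamma-\langle Q_0\xi,\xi\rangle\le0 .
$$
In both cases the two terms on the left are nonnegative and cannot both vanish. This is a contradiction.

Now let $\xi\in\mathrm H^1((-\infty,0];Z)$, and extend it by $e^{-s}\xi(0)$ for $s>0$. Plancherel's theorem gives $\int_{\mathbb R}\Theta(\xi,\xi',0)\,ds\ge\varepsilon_1\int_{\mathbb R}\|\xi\|^2ds$. Since $\Theta$ is bounded,
$$
\mathcal J(\xi)+C\|\xi(0)\|^2\ge\varepsilon_1\int_{-\infty}^0\|\xi\|^2ds .
\tag{4.7}
$$

*Step 3: the endpoint.* We extend $\xi$ in a second way. Let $\mathcal A_0$ be the closed-loop generator for $(A_0,B_0)$, and set
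$$
\begin{aligned}
&\zeta=0,\quad\psi=\xi',\quad\eta=0&&\text{for }s<0,\\
&(\xi(s),\zeta(s))=e^{s\mathcal A_0^*}(\xi(0),0),\quad\psi=A_0^*\xi,\quad\eta=B_0^*\xi&&\text{for }s\ge0 .
\end{aligned}
$$
The initial value lies in $D(\mathcal A_0^*)=Z\times D(A_c^*)$. For $s\ge0$ the solution is therefore classical, and it decays exponentially together with its derivative. Hence
$$
\xi\in\mathrm H^1(\mathbb R;Z),\qquad \zeta\in\mathrm H^1(\mathbb R;Z_c)\cap\mathrm L^2(\mathbb R;D(A_c^*)),
$$
and $\psi,\eta$ are square integrable. Almost everywhere on $\mathbb R$,
$$
\xi'=\psi+D_c^*\eta+B_c^*\zeta,\qquad\zeta'=C_c^*\eta+A_c^*\zeta .
$$
The Fourier transforms thus satisfy (4.6) for a.e. $\omega$. By Step 1, Plancherel's theorem and Lemma 3.4,
$$
0\le\int_{\mathbb R}\Theta(\xi,\psi,\eta)\,ds\le\mathcal J(\xi)-\frac\delta4\int_0^\infty\|\xi\|^2ds .
$$
The equation for $\xi'$ contains only bounded operators, so $\|\xi'(s)\|\le C\|\xi(0)\|$ for $s>0$. It follows that $\|\xi(s)\|\ge(1-Cs)\|\xi(0)\|$ on $[0,1/C]$. Therefore
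$$
\mathcal J(\xi)\ge\frac{\delta}{12C}\|\xi(0)\|^2 .
$$
This and (4.7) prove (4.5). ∎

**Lemma 4.4.** *If (4.5) holds, then (4.4) holds for some $P\succ0$.*

*Proof.* For $z\in Z$, let
$$
V(z)=\inf\Big\{\mathcal J(\xi)-\varepsilon\int_{-\infty}^0\|\xi\|^2ds\;:\;\xi\in\mathrm H^1((-\infty,0];Z),\ \xi(0)=z\Big\}.
$$
The expression being minimized is a nonnegative quadratic form. Thus $\sqrt V$ is a quotient of a Hilbertian seminorm and satisfies the parallelogram law. Inequality (4.5) and the choice $\xi(s)=e^sz$ give $\varepsilon\|z\|^2\le V(z)\le C\|z\|^2$. Hence $V(z)=\frac12\langle Pz,z\rangle$ for some $P\succ0$.

Take any path ending at $z$, append the segment $z+s\psi$ for $0\le s\le h$, and shift time by $h$. Taking the infimum over the original path gives
$$
V(z+h\psi)\le V(z)+\int_0^h\big(\Theta(z+s\psi,\psi,0)-\varepsilon\|z+s\psi\|^2\big)ds .
$$
Subtract $V(z)$, divide by $h$, and let $h\to0$ to obtain (4.4). ∎

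### 4.3. Reduction to finitely many test functions

For $S\in\mathcal L(Z,\mathrm H^1_0)$, define
$$
\mathcal R(S)=Q+\operatorname{Re}(X_{\rm d}S)+\tfrac\theta4S^*S .
$$
By a Schur complement, (4.2) is equivalent to
$$
I+XS\succ0\quad\text{and}\quad\mathcal R(S)\prec0
\tag{4.8}
$$
for $S=\Phi_NMX_N^*$. An arbitrary finite-rank approximation of a solution $S$ would destroy the self-adjointness of $XS$. We therefore truncate along the singular vectors of $X$ first.

**Lemma 4.5.** *Statement (iii) implies statement (iv).*

*Proof.* We may assume that $\varepsilon\le\gamma$.

*Step 1: an operator solution of (4.8).* Write (4.4) as
$$
\operatorname{Re}\langle\psi,(P-I)\xi\rangle+\langle(Q+\varepsilon I)\xi,\xi\rangle\le\theta^{-1}\|X_{\rm d}^*\xi-X^*\psi\|^2 .
\tag{4.9}
$$
The first term is thus bounded above on the set where $\|\xi\|\le1$ and $\|X^*\psi\|\le1$. By homogeneity, $\|(P-I)\psi\|\le C\|X^*\psi\|$ for all $\psi$.

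Douglas' lemma [19] states that an estimate $\|T^*\psi\|\le C\|X^*\psi\|$ implies $T=XS_0$ for a bounded $S_0$ with range in $(\operatorname{Ker}X)^\perp$. Apply it to $T=P-I$. With $\Pi$ the orthogonal projection onto $\operatorname{Ker}X$, put
$$
S=S_0-\tfrac2\theta\Pi X_{\rm d}^* .
$$
Then $I+XS=P$, and the first term of (4.9) equals $\operatorname{Re}\langle X^*\psi,S\xi\rangle$.

By density, $X^*\psi$ may now be replaced in (4.9) by any element of $(\operatorname{Ker}X)^\perp$. The vector $X_{\rm d}^*\xi+\frac\theta2S\xi$ is such an element. Substituting it gives
$$
\mathcal R(S)\preceq-\varepsilon I .
\tag{4.10}
$$
Moreover, $S$ vanishes on $\operatorname{Ker}X^*$. Indeed, if $X^*\xi=0$, then $XS_0\xi=S_0^*X^*\xi=0$, so $S_0\xi=0$. Also $X_{\rm d}^*\xi=0$ by Lemma 2.1.

*Step 2: a finite-rank solution.* Let $X=\sum_j\sigma_j\,e_j\otimes\varphi_j$, with $\sigma_j>0$, be a singular value decomposition. Let $E_k$ and $F_k$ be the orthogonal projections onto
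$$
\operatorname{span}\{e_j:j\le k\}\oplus\operatorname{Ker}X^*\quad\text{and}\quad\operatorname{span}\{\varphi_j:j\le k\}\oplus\operatorname{Ker}X,
$$
respectively. Both converge strongly to the identity, and $XF_k=E_kX$. For $k\ge1$, put $S_k=F_kSE_k$. Then
$$
I+XS_k=(I-E_k)+E_kPE_k\succ0 .
$$
The operator $L=Q_0+\operatorname{Re}(X_{\rm d}S)$ is compact, and (4.10) says that $\frac\theta4S^*S\preceq(\gamma-\varepsilon)I-L$. Hence
$$
\tfrac\theta4S_k^*S_k\preceq\tfrac\theta4E_kS^*SE_k\preceq(\gamma-\varepsilon)I-E_kLE_k ,
$$
and consequently
$$
\mathcal R(S_k)\preceq-\varepsilon I+(L-E_kLE_k)+\operatorname{Re}(X_{\rm d}F_kSE_k-X_{\rm d}S).
$$
The last two terms tend to zero in norm by compactness. Fix $k$ such that $S_k$ satisfies (4.8).

*Step 3: a Hermitian parameter.* Put $Y=\sum_{j\le k}\sigma_j^{-1}e_j\otimes\varphi_j$. Then $YX^*$ is the orthogonal projection onto $\operatorname{span}\{e_j:j\le k\}$. Since $S$ vanishes on $\operatorname{Ker}X^*$, we have $S_kYX^*=S_k$. Because $XS_k$ is self-adjoint, so is the finite-rank operator
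$$
\widehat M=S_kY+Y^*S_k^*-Y^*XS_kY .
$$
It satisfies
$$
\widehat MX^*=S_k+Y^*(XS_k)^*-Y^*XS_k=S_k .
$$
Let $M=\Phi_N^*\widehat M\Phi_N$. Then $\Phi_NMX_N^*\to S_k$ in norm as $N\to\infty$, and $X_NMX_N^*$ is self-adjoint for every $N$. The strict inequalities (4.8) therefore hold for $\Phi_NMX_N^*$ when $N$ is large. ∎

*Proof of Theorem 4.2.* Lemmas 4.3 and 4.4 give (i) ⇒ (iii). Lemma 4.5 gives (iii) ⇒ (iv), and Lemma 2.2 gives (ii) ⇒ (i).

Suppose that (iv) holds. Put $S=\Phi_NMX_N^*$ and $P=I+XS$, and choose $\varepsilon>0$ with $\mathcal R(S)\preceq-\varepsilon I$. Since $P$ is invertible, so is $I_N+X_N^*X_NM$, and
$$
X_N^*P^{-1}=(I_N+X_N^*X_NM)^{-1}X_N^* .
$$
Thus the gain (4.3) satisfies $KP=US$. Let $(A,B)\in\Sigma_{\mathfrak D,\theta}$ and $\xi\in D(A^*)$. By (2.1) and (3.1),
$$
\begin{aligned}
\operatorname{Re}\langle A^*\xi+K^*B^*\xi,P\xi\rangle
&=\operatorname{Re}\langle A^*\xi,\xi\rangle+\operatorname{Re}\langle X_{\rm d}^*\xi-W^*\xi,S\xi\rangle\\
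&\le\langle Q\xi,\xi\rangle+\operatorname{Re}\langle X_{\rm d}S\xi,\xi\rangle-\theta^{-1}\|W^*\xi\|^2+\|W^*\xi\|\|S\xi\|\\
&\le\langle\mathcal R(S)\xi,\xi\rangle\le-\varepsilon\|\xi\|^2 .
\end{aligned}
$$
This proves (ii) without using Assumption 3.3. The last assertion follows from Lemma 2.2. ∎

**Remark 4.6 (Finitely many sensors).** Suppose that $x$ takes values in a finite-dimensional subspace $Z_0$ containing $\operatorname{Ran}Q_0$. Step 1 of Lemma 4.5 shows that every solution of (4.1) has $\operatorname{Ran}(P-I)\subseteq Z_0$. On $Z_0^\perp$, inequality (4.1) then reduces to $\varepsilon\le\gamma$. Informativity is therefore decided by the single matrix LMI (4.1) on $Z_0\times Z_0$, with $P\succ0$ on $Z_0$. No search over $N$ is needed.

**Remark 4.7 (Real scalars).** For real spaces, data and systems, statements (ii), (iii) and (iv) remain equivalent. Only Lemma 4.3 used complex scalars, so it suffices to prove (ii) ⇒ (iii).

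By Proposition 3.5, statement (ii) implies that
$$
\langle\psi+K^*\eta,P\xi\rangle+\varepsilon\|\xi\|^2\le0\quad\text{whenever}\quad\Theta(\xi,\psi,\eta)\le0 .
$$
The S-lemma [20] states that if a real quadratic form $\Theta$ takes a negative value, then any quadratic form that is nonpositive on $\{\Theta\le0\}$ is bounded above by $\alpha\Theta$ for some $\alpha\ge0$. Its proof by Dines' convexity theorem is valid in any dimension, and Assumption 3.3 supplies the negative value. Taking $\psi=0$ and $\eta=0$ shows that $\alpha>0$. Setting $\eta=0$ and dividing by $\alpha$ gives (4.4). We do not claim (i) ⇒ (ii) over the reals.

## 5. Informative experiments

### 5.1. Staircase inputs

We now show that short experiments can meet the condition of Theorem 4.2. Let $(A_s,B_s)$ be a system with semigroup $T(t)$ and step response $\Gamma(t)=\int_0^tT(s)B_s\,ds$. For $\lambda$ in the resolvent set of $A_s$ and $b=(\lambda-A_s)^{-1}B_sv\in Z$, we have
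$$
\Gamma(t)v=b-T(t)b+\lambda\int_0^tT(s)b\,ds .
$$
Thus $\Gamma(\cdot)v$ is continuous with values in $Z$. It is real analytic on $(0,\infty)$ if the semigroup is analytic. Let $Z_{\rm r}$ be the closed span of all vectors $\Gamma(t)v$. The system is *approximately controllable* if $Z_{\rm r}=Z$.

A *staircase input* has the form
$$
u=\sum_{j=1}^m\chi_{[t_j,\tau]}v_j,
$$
where $0<t_1<\dots<t_m<\tau$ and $v_1,\dots,v_m$ is a basis of $\mathbb C^m$. Its noise-free response from $x_0$ is
$$
\bar x(t)=T(t)x_0+\sum_{t_j\le t}\Gamma(t-t_j)v_j .
$$

**Theorem 5.1.** *Let $A_s$ generate an analytic semigroup, and suppose that $\mathcal E_{A_s}(\xi)\ge\mu\|\xi\|^2$ on $D(A_s^*)$ for some $\mu>0$. Consider the condition*
$$
\langle Q\xi,\xi\rangle<0\qquad\text{for all }\xi\in Z_{\rm r}^\perp\setminus\{0\},
\tag{5.1}
$$
*which holds in particular if the system is approximately controllable.*

*a) Suppose that (5.1) holds. For every $\tau>0$, every staircase input and every $x_0\in Z$, there exist $N$, $M\succeq0$ and $\theta_0,r_0>0$ such that (4.2) holds whenever $0<\theta\le\theta_0$ and $\|x-\bar x\|_{\mathrm L^2}\le r_0$.*

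*b) Suppose that (5.1) fails. Let $\mathfrak D$ be any noise-free record from $x_0=0$, with any input and duration. For all $\theta,c>0$, the set $\Sigma_{\mathfrak D,\theta}$ contains a bounded system with $WW^*\preceq cI$ that no controller stabilizes.*

*Proof.* a) Let $X$ and $X_{\rm d}$ be the synthesis operators of $\bar x$. Put $t_{m+1}=\tau$, and fix $\sigma$ with $0<\sigma<\min_j(t_{j+1}-t_j)$. As in the window construction of [9], we shift test functions. For $\phi\in\mathrm H^1_0[0,\tau-\sigma]$, extended by zero, and $0\le s\le\sigma$, let
$$
\phi^s=\phi(\cdot-s),\qquad z_\phi(s)=X\phi^s .
$$
Then $z_\phi'(s)=X_{\rm d}\phi^s$. Hence the compact nonnegative operator $M_\phi=2\int_0^\sigma\phi^s\otimes\phi^s\,ds$ on $\mathrm H^1_0$ satisfies
$$
\operatorname{Re}(X_{\rm d}M_\phi X^*)=z_\phi(\sigma)\otimes z_\phi(\sigma)-z_\phi(0)\otimes z_\phi(0).
\tag{5.2}
$$

We claim that the closure of the subspace of pairs $(z_\phi(0),z_\phi(\sigma))$ contains $Z_{\rm r}\times\{0\}$. Let $(\xi_0,\xi_1)$ be orthogonal to this subspace. Then
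$$
\langle\bar x(t),\xi_0\rangle+\langle\bar x(t+\sigma),\xi_1\rangle=0,\qquad0<t<\tau-\sigma .
\tag{5.3}
$$
Near $t_j$, the left-hand side is the sum of an analytic function and
$$
\chi_{[t_j,\tau]}(t)\langle\Gamma(t-t_j)v_j,\xi_0\rangle,
$$
because $t_j>0$ and $t_j<t_j+\sigma<t_{j+1}$. The analytic function vanishes to the left of $t_j$, and hence near $t_j$. It follows that $\langle\Gamma(t)v_j,\xi_0\rangle=0$ for small $t>0$, and then for all $t>0$ by analyticity. This holds for every $j$, so $\xi_0\perp Z_{\rm r}$. The claim follows.

Next, let $G_1$ and $G_2$ be the images of $\operatorname{Ran}Q_0$ under the orthogonal projections onto $Z_{\rm r}$ and $Z_{\rm r}^\perp$. They are finite-dimensional, and $Q=-\gamma I$ on $(G_1\oplus G_2)^\perp$. By (5.1), the compression of $Q$ to $G_2$ is negative definite. A Schur complement shows that subtracting a large multiple of the projection onto $G_1$ makes $Q$ negative definite. Thus
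$$
Q-\sum_ib_i\otimes b_i\prec0
$$
for finitely many vectors $b_i\in Z_{\rm r}$.

Approximate each $(b_i,0)$ by a pair $(z_\phi(0),z_\phi(\sigma))$, and add the corresponding operators $M_\phi$. By (5.2), we obtain a compact $\widehat M\succeq0$ with
$$
Q+\operatorname{Re}(X_{\rm d}\widehat MX^*)\prec0 .
$$
For large $N$, the matrix $M=\Phi_N^*\widehat M\Phi_N\succeq0$ therefore satisfies $Q+\operatorname{Re}(X_{{\rm d},N}MX_N^*)\prec0$. By Lemma 2.1, this strict inequality survives a small change of $\bar x$ in $\mathrm L^2$ and the addition of $\frac\theta4X_NM^2X_N^*$ with small $\theta$. The first inequality in (4.2) holds because $M\succeq0$.

b) Take $\xi_0\in Z_{\rm r}^\perp\setminus\{0\}$ with $\langle Q\xi_0,\xi_0\rangle\ge0$, and let $\Pi$ be the orthogonal projection onto $\{\xi_0\}^\perp$. The identity
$$
\int_0^tx(s)\,ds=\int_0^t\Gamma(t-s)u(s)\,ds
$$
shows that $x(t)\in Z_{\rm r}$ a.e. Hence $\Pi X=X$ and $\Pi X_{\rm d}=X_{\rm d}$.

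The true residual is zero, so Assumption 3.3 holds with $\delta=\mu$. By Lemma 3.4 and (2.2), we can choose a bounded consistent system $(A_0,B_0)$ whose residual satisfies $\|W_0\|^2\le c$. Put
$$
A=\Pi A_0\Pi+2\Pi Q(I-\Pi),\qquad B=\Pi B_0 .
$$
The residual of this system is $\Pi W_0$, and
$$
\mathcal E_A(\xi)=\mathcal E_{A_0}(\Pi\xi)+\langle Q(I-\Pi)\xi,(I-\Pi)\xi\rangle\ge\theta^{-1}\|W_0^*\Pi\xi\|^2 .
$$
Thus $(A,B)$ is consistent and $WW^*\preceq cI$. It satisfies (2.4) with $\xi=\xi_0$. ∎

In part a), sufficiently small process noise $w\in\mathrm L^2([0,\tau];Z)$ gives both $\|x-\bar x\|_{\mathrm L^2}\le r_0$ and $\|W_s\|^2<\mu\theta_0$. The true system is then consistent at level $\theta_0$, and the gain (4.3) stabilizes it. The tolerable noise depends on the system and on the experiment.

**Remark 5.2.** Analyticity was used only to analyze (5.3). Suppose instead that $m=1$, $x_0=0$, and the vectors $\Gamma(t)$ for $0\le t\le\sigma$ span a dense subspace. Take $\tau=3\sigma$ and $u=\chi_{[\sigma,\tau]}$. Then (5.3) on $(0,\sigma)$ gives $\xi_1=0$, and (5.3) on $(\sigma,2\sigma)$ gives $\xi_0=0$. The conclusion of part a) therefore holds for this experiment without analyticity.

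### 5.2. Example: parabolic equations with unknown coefficients

On a bounded Lipschitz domain $\Omega\subset\mathbb R^d$ with outer normal $\mathbf n$, consider
$$
\partial_tz=\nabla\cdot(a\nabla z)+b\cdot\nabla z+qz+w,\qquad (a\nabla z)\cdot\mathbf n=\sum_{j=1}^mg_ju_j\quad\text{on }\partial\Omega .
$$
The coefficients $a,b,q\in\mathrm L^\infty$ and the actuator profiles $g_j\in\mathrm L^2(\partial\Omega)$ are unknown. We know only bounds on the coefficients and an ellipticity constant for $a$.

Let $Z=\mathrm L^2(\Omega)$ and $\mathcal V=\mathrm H^1(\Omega)$. The known bounds give $\alpha,\beta,\rho>0$ such that
$$
\operatorname{Re}\langle A_sz,z\rangle\le\rho\|z\|^2-2\alpha\|z\|_{\mathcal V}^2,\qquad\|A_s\|_{\mathcal L(\mathcal V,\mathcal V^*)}\le\beta .
$$
By standard variational theory [21], $A_s$ generates an analytic semigroup and $B_s\in\mathcal L(\mathbb C^m,\mathcal V^*)$. The solution $z\in\mathrm L^2([0,\tau];\mathcal V)$ depends continuously on $w\in\mathrm L^2([0,\tau];\mathcal V^*)$.

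Let $(f_k)$ be an orthonormal basis of eigenfunctions of the Neumann Laplacian. Then $\|z\|_{\mathcal V}^2=\sum_k\lambda_k|\langle z,f_k\rangle|^2$, with $1\le\lambda_k\to\infty$. For any $\gamma>0$, the finite-rank operator
$$
Q_0=\sum_k\max\{\rho+\gamma-\alpha\lambda_k,0\}\,f_k\otimes f_k
$$
gives $\mathcal E_{A_s}(\xi)\ge\alpha\|\xi\|_{\mathcal V}^2$. The $f_k$ need not be eigenfunctions of $A_s$.

Suppose that the record is $x=z+e$. The error $e\in\mathrm L^2([0,\tau];\mathcal V)$ may include sensor noise, interpolation between samples and spatial truncation. The true residual is
$$
W_s\phi=\int_0^\tau\big(\phi\,w-\phi'e-\phi\,A_se\big)dt .
$$
Hence $\|W_s^*\xi\|\le\nu\|\xi\|_{\mathcal V}$, where
$$
\nu=\frac\tau\pi\|w\|_{\mathrm L^2(\mathcal V^*)}+\Big(1+\frac{\beta\tau}\pi\Big)\|e\|_{\mathrm L^2(\mathcal V)} .
$$
Assumption 3.3 therefore holds for every $\theta>\nu^2/\alpha$. For such $\theta$, any solution of (4.2) yields a gain that exponentially stabilizes the full equation.

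Finally, suppose that (5.1) holds and that a staircase input is applied. The first $n$ terms of the expansion of $\bar x$ in $(f_k)$ converge to $\bar x$ in $\mathrm L^2([0,\tau];\mathcal V)$. So if $n$ is large and the noise is small, a record of the $n$ signals $\langle z,f_1\rangle,\dots,\langle z,f_n\rangle$ satisfies
$$
\|x-\bar x\|_{\mathrm L^2}\le r_0\qquad\text{and}\qquad\nu^2<\alpha\theta_0 .
$$
By Theorem 5.1, the LMI is feasible at level $\theta_0$. The gain (4.3) factors through $X_N^*$, so it is a stabilizing static feedback from the same $n$ sensors.

## 6. Conclusion

Under an energy inequality with finite-rank defect and a strictly satisfied noise bound in the associated dual norm, we characterized exactly when one trajectory is informative for quadratic stabilization of an infinite-dimensional system. Informative data always admit a matrix LMI certificate, although the generator and the input operator may be unbounded. Over the complex field, linear time-invariant dynamic controllers cannot improve on this certificate. For approximately controllable analytic semigroups, arbitrarily short experiments suffice when the noise is small. Open problems include bounds on the number of test functions, the implication (i) ⇒ (ii) over the reals, and an exact test when the energy inequality and the bound $WW^*\preceq cI$ are imposed separately.
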